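# How Much Can Pivot Features Leak? A Tight Bound for Learning Latent-Variable PCFGs

Claude

*Autonomous unpublished manuscript*

## Abstract

The pivot algorithm of Cohen and Collins (2014) learns a latent-variable PCFG when every hidden state has features that no other state produces. We determine how far this exclusivity can be relaxed. Suppose that each pivot identifies its state only with probability $1-\lambda$, that trees have $N$ nodes on average, and that the learner has exact feature statistics and must return a grammar with the true number of states. Unless NP = RP, the best worst-case total variation error achievable in polynomial time is $\Theta(\min\{1,N\lambda^2\})$. The lower bound holds for well-conditioned grammars with seven states per non-terminal. A new algorithm based on linear programming attains it.

## 1 Introduction

Spectral methods learn the distribution defined by a latent-variable PCFG (L-PCFG), but the parameters they return need not be probabilities (Cohen et al., 2012). Cohen and Collins (2014) recover actual probabilities by assuming that every state has an inside and an outside *pivot*, a feature with probability zero under all other states. Their footnote 2 suggests that small positive values should do in place of these zeros.

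This paper determines how small the values must be. Say that a pivot has *leak* $\lambda$ if the posterior probability of its state is at least $1-\lambda$. Let $N$ be the expected number of nodes in a tree. We prove two results:

1) *A lower bound* (sections 4 and 5). Unless NP = RP, no polynomial-time learner that returns an L-PCFG with the true number of states can guarantee total variation error below a constant times $\min\{1,N\lambda^2\}$. This holds for every fixed $\lambda\in(0,1/2)$ and $N\ge7$, with infinite data, and with pivots that have constant probability given their states.

2) *A matching algorithm* (section 6). From sufficiently accurate statistics, error $O(N\lambda^2)$ is achievable in polynomial time. The constant does not depend on the number of states, the pivot probabilities, or any condition number.

The tolerable leak is therefore of order $N^{-1/2}$. The exponent is not what one gets by treating the leak as noise. The parameters are identifiable only to within $\Theta(\lambda)$, and using pivots as stand-ins for states can cost $\Omega(\lambda)$ on a single co-occurrence matrix (section 7). We show that the first-order error can be removed by convex optimization, and that removing the second-order error is as hard as graph coloring.

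## 2 Related Work

Pivots are the anchor words of separable nonnegative matrix factorization, or NMF (Arora et al., 2012; Arora et al., 2013). Ding et al. (2015) argue that large topic models typically have approximate anchors. Robust anchor algorithms (Arora et al., 2012; Bittorf et al., 2012; Gillis and Vavasis, 2015) handle a leak as noise, and their guarantees are at best linear in the noise level. Barbarino et al. (2025) bound the error of minimum-volume NMF near separability, for the global optimum of a non-convex program. We know of no earlier polynomial-time guarantee that is quadratic in the leak.

Exact NMF is NP-hard (Vavasis, 2009), and Shitov (2017) gives a short proof by reduction from a graph problem. Vandaele (2026) and Seraghiti et al. (2026) prove hardness of finding best low-rank nonnegative approximations, for inputs that need not factor exactly. To our knowledge, none of these results treats nearly separable inputs, or gives a constant gap in total variation for exactly factorable ones. Corollary 2 does both.

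Several of our tools are borrowed. Step 1 of the algorithm is the "robust loner" test of Arora et al. (2012). We run it in a norm defined by the data, in the spirit of the preconditioning of Gillis and Vavasis (2015). NMF is cast as a search for a change of basis by Vavasis (2009), and Krone and Kubjas (2021) linearize this change of basis to study uniqueness. Section 5.3 begins with a robust form of the standard fooling-set argument.

## 3 Background

### 3.1 L-PCFGs in Matrix Form

Vectors are rows, $\|x\|$ is the $\ell_1$ norm, and $\|A\|$ is the largest $\ell_1$ norm of a row of $A$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

The non-terminals $\mathcal N$ are divided into in-terminals and pre-terminals. Each has states $[m]$, and the words are $[n]$. Put $\Sigma=\mathcal N\times[m]$. A *signed grammar* consists of:

- a real vector $\pi$ on $\Sigma$, supported on in-terminals;
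- a real matrix $T$ with rows $\Sigma$ and columns $(\Sigma\times\Sigma)\sqcup[n]$, whose in-terminal rows are supported on $\Sigma\times\Sigma$ and whose pre-terminal rows are supported on $[n]$.

We require $\pi$ and each row of $T$ to sum to one. An L-PCFG is a signed grammar with nonnegative entries. A *skeletal tree* $t$ is a derivation with its states erased, and $|t|$ is its number of rules, or nodes. Its weight is the product of the parameters used, summed over all assignments of states.

For a matrix $A$, write $A^\sharp=(A\otimes A)\oplus I_n$. Suppose $A$ is invertible, has one diagonal block per non-terminal, and has rows summing to one. Then

$$(\pi A^{-1},\;AT(A^\sharp)^{-1})\tag{1}$$

is a signed grammar with the same skeletal weights as $(\pi,T)$, because $A^{-1}$ cancels $A$ at every node (Cohen et al., 2012).

The target L-PCFG defines a distribution $p$ on skeletal trees with $N=\mathbf E|t|<\infty$. The error of an L-PCFG with weights $\hat p$ is

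$$\mathrm{TV}(p,\hat p)=\sum_t(p(t)-\hat p(t))_+ .$$

This is total variation distance, with non-termination counted as an extra outcome. For nonnegative arrays we also use $D(M,M')=\sum(\sqrt M-\sqrt{M'})^2$, summed over entries.

### 3.2 Features and Statistics

Given functions map the inside tree at a node to a feature $f$, and the outside tree to a feature $g$. Probabilities concerning a node, such as $p(f\mid h,a)$, are ratios of expected node counts. They are the limits of relative frequencies over all nodes of a treebank. Given the label $a$ and state $h$ of a node, its inside and outside trees are independent.

Let $R^a$ be the matrix with entries $p(f\mid h,a)$, one row per state, and let $R=\bigoplus_aR^a$. Let $T^a$ be the rows of $T$ for $a$. For fixed $a$, let $\gamma_g$ be the vector with entries $p(h\mid g,a)$. The *statistics* of $p$ are

$$v_g=\gamma_gR^a,\qquad u_g=\gamma_gT^aR^\sharp,\qquad u_0=\pi R.$$

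All are observable. Conditioned on $g$ and $a$, the vector $v_g$ is the distribution of the inside feature. The vector $u_g$ is the distribution of the children's labels and inside features, or of the word if $a$ is a pre-terminal. Finally, $u_0$ is the distribution of the root's label and inside feature.

## 4 The Lower Bound for L-PCFGs

### 4.1 The Leaky Pivot Assumption

**Assumption 1 (Pivots with Leak $\lambda$).** *For every $a$ and $h$ there are features $f$ and $g$, each occurring with $a$ with positive probability, such that $p(h\mid f,a)\ge1-\lambda$ and $p(h\mid g,a)\ge1-\lambda$.*

The case $\lambda=0$ is the pivot assumption of Cohen and Collins. If $\lambda<1/2$, the posteriors of the inside pivots form a strictly diagonally dominant matrix. It is a rescaled, transposed submatrix of $R^a$, so $R^a$ has rank $m$. Hence there is $\sigma\in(0,1]$ with

$$\|yR^a\|\ge\sigma\|y\|\quad\text{for all }y,a.\tag{2}$$

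### 4.2 The Lower Bound

The distributions below have short descriptions that allow efficient sampling, evaluation of $p(t)$, and exact computation of the statistics.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix a rational $\lambda\in(0,1/2)$ and an integer $N\ge7$, and put*

$$\Phi=1-(1+cN\lambda^2)^{-1/2}.$$

*Given $m$ and a distribution $p$ with expected tree size $N$, it is NP-hard to distinguish these cases:*

- **Yes:** *$p$ is defined by an $m$-state L-PCFG that satisfies assumption 1 and has $\sigma=1/4$. Each pivot has probability at least $c$ given its state.*
- **No:** *every L-PCFG with at most $(1+c)m$ states per non-terminal has error at least $\Phi$.*

*This holds for instances with five non-terminals. It also holds for instances with $m=7$ and arbitrarily many non-terminals.*

Note that $\Phi=\Theta(\min\{1,N\lambda^2\})$, and that $\Phi\to1$ as $N\lambda^2\to\infty$.

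**Corollary 1.** *Fix $\Phi'<\Phi$. Unless NP = RP, no randomized polynomial-time learner, given samples and exact statistics, returns on every Yes instance, with probability at least $2/3$, an L-PCFG with at most $(1+c)m$ states and error at most $\Phi'$.*

*Proof:* Run the learner for its time bound, and reject unless it returns an L-PCFG of the permitted size. The error equals $\mathbf E_{t\sim p}(1-\hat p(t)/p(t))_+$, so sampling estimates it to within $(\Phi-\Phi')/3$ with high probability. This separates the two cases. Thus NP $\subseteq$ BPP, which implies NP = RP. □

The proof of theorem 1 rests on a result about pairs of leaves. An *$m$-state pair model* is a distribution over two pre-terminals and their words, of the form

$$Q(b,x,b',x')=\sum_{h,h'\in[m]}\omega(b,h,b',h')\,q(x\mid b,h)\,q(x'\mid b',h'),$$

where $\omega$ and the $q(\cdot\mid b,h)$ are distributions. The inside feature of a leaf is its own word, and its outside feature is its sibling's word.

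*Proof of theorem 1:* Take an instance $(Q,m)$ of theorem 2 in section 5. Add new words $z_1,\dots,z_m$ and new non-terminals $\mathsf S,\mathsf P,\mathsf K$. Put $\nu=(N-3)/4\ge1$. The distribution $p$ starts from $\mathsf S(h)$, with $h$ uniform, and uses these rules:

| Rule | Probability |
|---|---|
| $\mathsf S(h)\to\mathsf P(h)\ \mathsf S(h)$ | $\nu/(1+\nu)$ |
| $\mathsf S(h)\to\mathsf K(h)\ \mathsf K(h)$ | $1/(1+\nu)$ |
| $\mathsf P(h)\to\mathsf K(h)\ \mathsf K(h)$ | $1/2$ |
| $\mathsf P(h)\to$ a pair of leaves drawn from $Q$ | $1/2$ |
| $\mathsf K(h)\to z_h$ | $1$ |

The number of $\mathsf P$ nodes is geometric with mean $\nu$, so the expected size is $4\nu+3=N$. The number $J$ of draws from $Q$ is geometric with mean $\nu/2$.

The inside feature of a node is the leftmost word below it. Its outside feature is the leftmost word below its sibling, with a special value at the root. Since sibling subtrees under an $\mathsf S$ node are independent given $h$, all statistics are computable in polynomial time from $Q,m,\nu$.

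In the Yes case, substituting the pair model for $Q$ gives an $m$-state L-PCFG. The word $z_h$ is an exact inside pivot for $\mathsf S(h)$, $\mathsf P(h)$ and $\mathsf K(h)$, with probability at least $1/2$. This gives Eq. 2 for these labels. It is also an exact outside pivot, with probability at least $1/4$. Theorem 2 covers the other labels.

In the No case, theorem 2 gives $\theta=\Omega(\lambda^2)$ such that $\sum\sqrt{QQ'}\le1-\theta$ for every pair model $Q'$ with at most $(1+c)m$ states. Let $\hat p$ come from an L-PCFG of that size. Define the *frame* $F$ of a tree by erasing the labels and words of its $J$ pairs. An erased leaf may be refilled with any pre-terminal other than $\mathsf K$ and any word.

Condition $\hat p$ on a frame and on its first $i-1$ pairs. The words of pair $i$ are still emitted independently given the labels and states of its two leaves. Hence the conditional law of pair $i$ is a pair model. Under $p$, the pairs are independent draws from $Q$. Summing out the pairs from last to first, and then applying Cauchy–Schwarz, gives

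$$\sum_t\sqrt{p(t)\hat p(t)}\le\sum_F\sqrt{p(F)\hat p(F)}\,(1-\theta)^{J(F)}\le\big(\mathbf E(1-\theta)^{J}\big)^{1/2}=(1+\theta\nu/2)^{-1/2}.$$

The left side is at least $\sum_t\min\{p(t),\hat p(t)\}=1-\mathrm{TV}(p,\hat p)$. Since $\nu\ge N/7$, the theorem follows. □

## 5 Hard Matrix Decomposition Problems

### 5.1 Problem Setting

**Theorem 2.** *There is an absolute constant $c_1>0$ such that, for every rational $\lambda\in(0,1/2)$, it is NP-hard to distinguish these cases, given $m$ and the table of a distribution $Q$:*

- **Yes:** *$Q$ is an $m$-state pair model whose pre-terminals satisfy assumption 1 and have $\sigma=1/4$. Each pivot has probability at least $c_1$ given its state.*
- **No:** *$D(Q,Q')\ge c_1\lambda^2$ for every pair model $Q'$ with at most $(1+c_1)m$ states, even one that uses additional words.*

*This holds when $Q$ is a single matrix, with one fixed pre-terminal on each side. It also holds when $m=7$ and the number of pre-terminals is unrestricted.*

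We reduce from the following result (Feige et al., 2002, Proposition 15; restated as Theorem 2.1 of Chuzhoy et al., 2017):

*For some constant $\epsilon_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic.*

Throughout this section, $\eta$ is a sufficiently small absolute constant, and $\zeta\le\eta$ is a sufficiently small constant multiple of $\lambda$. Constants in $O(\cdot)$ depend on neither. We work with unnormalized tables and normalize at the end.

### 5.2 The Construction

Let $(\mathcal V,\mathcal E)$ be a graph with degrees between 1 and 5. Edges are distinct sets of two vertices. For use in section 5.4, we also allow an edge consisting of one vertex.

A *slot* is a pair of an edge and a color in $\{1,2,3\}$. There is one state for each vertex, and there are two states $i^-,i^+$ for each slot $i$. Thus $m=|\mathcal V|+6|\mathcal E|\le8|\mathcal E|$.

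The matrix $M$ has a row $f_h$ and a column $g_h$ for each state $h$, and a row $f_e$ and a column $g_e$ for each edge $e$. For slots $i=(e,k)$ and $j=(e',k')$, with brackets denoting indicators, its entries are:

| | $g_{j^-}$ | $g_w$ | $g_{j^+}$ | $g_{e'}$ |
|---|---|---|---|---|
| $f_{i^-}$ | $[i=j]$ | $\zeta[w\in e]$ | $\zeta^2[k=k',\,e\cap e'\ne\emptyset]$ | $\zeta^2[e\cap e'\neq\emptyset]$ |
| $f_e$ | $[e=e']$ | $2\zeta[w\in e]$ | $0$ | $\zeta^2\lvert e\cap e'\rvert$ |
| $f_v$ | $0$ | $[v=w]$ | $\zeta[v\in e']$ | $2\zeta[v\in e']$ |
| $f_{i^+}$ | $0$ | $0$ | $[i=j]$ | $[e=e']$ |

A *line* is a row or a column. Every line has at most $\Delta=41$ nonzero entries, all in $[\zeta^2,1]$. We have $M(f_h,g_h)=1$, and $M(f_h,g_{h'})\le\zeta$ for $h\ne h'$. The total mass is $\Theta(|\mathcal E|)$.

Informally, the entries of order $\zeta$ force each vertex to occupy a slot on each of its edges. The block $(f_{i^-},g_{j^+})$ then forces these slots to have one color, and leaves room for only one vertex per slot.

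**Lemma 1.** *A proper 3-coloring $\chi$ yields a decomposition $M=\sum_hr_h\otimes s_h$ into $m$ nonnegative rank-one terms.*

*Proof:* Put

$$x_{iv}=[v\in e,\ \chi(v)=k],\qquad \bar x_{iv}=[v\in e]-x_{iv},$$

$$\kappa_{ij}=\sum_vx_{iv}x_{jv},\qquad\bar\kappa_{ij}=[k=k',\ e\cap e'\ne\emptyset]-\kappa_{ij}.$$

Distinct edges share at most one vertex, and no edge has two endpoints of the same color. Hence $\bar\kappa_{ij}\ge0$. Identify each word with its basis vector, and set

$$\begin{aligned}
r_{i^-}&=f_{i^-}+f_e,& s_{i^-}&=g_{i^-}+\zeta\sum_v\bar x_{iv}g_v+\zeta^2\!\!\sum_{j=(e',k')}\!\!\kappa_{ij}g_{e'},\\
r_v&=f_v+\zeta\sum_ix_{iv}f_{i^-},& s_v&=g_v+\zeta\sum_jx_{jv}g_{j^+},\\
r_{j^+}&=f_{j^+}+\zeta\sum_v\bar x_{jv}f_v+\zeta^2\sum_i\bar\kappa_{ij}f_{i^-},& s_{j^+}&=g_{j^+}+g_{e'}.
\end{aligned}$$

The zero blocks and the entries of order 1 are immediate. The entries of order $\zeta$ follow from $x_{iv}+\bar x_{iv}=[v\in e]$ and $\sum_k\bar x_{(e,k)v}=2[v\in e]$. The remaining entries, divided by $\zeta^2$, are:

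- $\kappa_{ij}+\bar\kappa_{ij}$ at $(f_{i^-},g_{j^+})$;
- $\sum_{k'}(\kappa_{ij}+\bar\kappa_{ij})$ at $(f_{i^-},g_{e'})$;
- $\sum_{k,k'}\kappa_{ij}=|e\cap e'|$ at $(f_e,g_{e'})$.

These agree with the table. □

These vectors satisfy

$$r_h(f_h)=1,\quad 1\le\|r_h\|\le2,\quad\sum_{h'\ne h}\big(r_{h'}(f_h)+r_h(f_{h'})\big)=O(\zeta),\tag{3}$$

and the same holds for $s$ and $g$. Each state has total weight $\|r_h\|\|s_h\|\in[1,4]$. By Bayes' rule, $f_h$ and $g_h$ are pivots for $h$ with leak $O(\zeta)\le\lambda$, and each has probability at least $1/2$ given $h$. Restricting Eq. 2 to the pivot words shows that it holds with $\sigma=1/2-O(\zeta)\ge1/4$. This is the Yes case of theorem 2 for a single matrix.

### 5.3 Recovering a Coloring

Let $M'$ be any sum of nonnegative rank-one matrices, which we call *terms*. A line is *accurate* if it contributes at most $\eta^2\zeta^2$ to $D(M,M')$. On such a line, $M'=(1\pm O(\eta))M$ wherever $M>0$, and the other entries of $M'$ sum to at most $\eta^2\zeta^2$. A state $h$ is accurate if $f_h$ and $g_h$ are. In that case

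$$\sum_{h'\ne h}\big(M'(f_h,g_{h'})+M'(f_{h'},g_h)\big)=O(\zeta).\tag{4}$$

Assign each term $Y$ to a state $h$ that maximizes $Y(f_h,g_h)$. If $Y$ is assigned to $h'\ne h$, then because it has rank one,

$$Y(f_h,g_h)\le\sqrt{Y(f_h,g_h)Y(f_{h'},g_{h'})}\le\tfrac12\big(Y(f_h,g_{h'})+Y(f_{h'},g_h)\big).$$

For accurate $h$, Eq. 4 shows that all such terms together contribute $O(\zeta)$ at $(f_h,g_h)$. So $h$ is assigned at least one term that is nonzero there.

If an accurate state $h$ is assigned exactly one term, call that term *principal* and denote it by $Y_h$. Then $w_h:=Y_h(f_h,g_h)=1\pm O(\eta)$, and

$$Y_h(f,g)=Y_h(f,g_h)\,Y_h(f_h,g)/w_h\le2M'(f,g_h)\,M'(f_h,g).\tag{5}$$

A line is *clean* if it is accurate and every term that is nonzero on it is principal. If $f_h$ and $g_h$ are clean, then $Y_h$ exists. A vertex $v$ is *safe* if the lines $f_v,g_v,f_e,g_e,f_{i^\pm},g_{i^\pm}$ are clean for all $e\ni v$ and all slots $i$ of $e$.

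**Lemma 2.** *Each safe vertex $v$ has a color $\chi(v)$ such that, for every $e\ni v$ and $i=(e,\chi(v))$, both $Y_v(f_{i^-},g_v)$ and $Y_v(f_v,g_{i^+})$ are at least $(1-O(\eta))\zeta$.*

*Proof:* For a slot $i$ of an edge $e\ni v$, put $\varphi_i=Y_v(f_{i^-},g_v)/\zeta$ and $\psi_i=Y_v(f_v,g_{i^+})/\zeta$.

By Eqs. 4 and 5, terms other than $Y_{i^-}$ and $Y_v$ contribute $O(\zeta^2)$ at $(f_{i^-},g_v)$. Hence

$$Y_{i^-}(f_{i^-},g_v)\ge(1-\varphi_i-O(\eta))\zeta.$$

Likewise, terms other than $Y_{i^-}$ contribute $O(\zeta)$ at $(f_e,g_{i^-})$, since the entries of $M'$ in row $f_e$ are $O(1)$. So $Y_{i^-}(f_e,g_{i^-})\ge1-O(\eta)$. The equality in Eq. 5 now gives

$$Y_{i^-}(f_e,g_v)\ge(1-\varphi_i-O(\eta))\zeta.$$

Sum this over the three slots of $e$, and compare with $M'(f_e,g_v)\le(2+O(\eta))\zeta$. This proves the first of the inequalities

$$\sum_k\varphi_{(e,k)}\ge1-O(\eta),\qquad\sum_k\psi_{(e,k)}\ge1-O(\eta).\tag{6}$$

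The second follows by the transposed argument, using the entries $(f_v,g_{i^+})$, $(f_{i^+},g_e)$ and $(f_v,g_e)$.

If slots $i,j$ at $v$ have different colors, then $M(f_{i^-},g_{j^+})=0$. Eq. 5 therefore gives $\varphi_i\psi_j\le2\eta^2$. By Eq. 6 some $\varphi_i$ is at least $1/4$; let $\chi(v)$ be its color. Then $\psi_j=O(\eta^2)$ for all slots of other colors, so $\psi_{(e,\chi(v))}\ge1-O(\eta)$ for every $e\ni v$. In turn, $\varphi_j=O(\eta^2)$ for all slots of other colors, so $\varphi_{(e,\chi(v))}\ge1-O(\eta)$. □

Adjacent safe vertices receive different colors. Otherwise they would share a slot $i$, and by Eq. 5 their two terms would contribute $(2-O(\eta))\zeta^2$ at $(f_{i^-},g_{i^+})$, where $M$ equals $\zeta^2$. It remains to show that a good approximation makes most vertices safe.

**Lemma 3.** *There is an absolute $c_2>0$ with the following property. If every 3-coloring leaves at least $\epsilon_0|\mathcal E|$ edges monochromatic, and $M'$ has $m'\le(1+c_2)m$ terms, then $D(M,M')=\Omega(\eta^2\zeta^2|\mathcal E|)$.*

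*Proof:* We first make the terms sparse. In each term $r\otimes s$, keep only the $2\Delta$ largest coordinates of $r$ and of $s$.

Suppose some row is discarded. In any column, at most $\Delta$ entries lie in the support of $M$, and at least $\Delta$ retained rows lie outside it. Each of the latter entries is at least as large as any entry of that column in a discarded row. So the on-support mass in discarded rows is at most the term's off-support mass. The same holds for discarded columns.

In total we discard at most three times the off-support mass of $M'$, which is at most $3D(M,M')$. Since $(\sqrt x-\sqrt y)^2\le|x-y|$ and $\sqrt D$ is a metric, $D(M,M')$ grows by a factor of at most $(1+\sqrt3)^2<8$. We may therefore assume that each term meets at most $4\Delta$ lines.

Let $\ell$ be the number of inaccurate lines and $P$ the number of principal terms. At least $m-\ell$ states are accurate, and all but $P$ of them are assigned two or more terms. Thus $m'\ge2(m-\ell)-P$, and the number of non-principal terms is

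$$m'-P\le2(m'-m)+2\ell\le2c_2m+2\ell.$$

It follows that $O(c_2m+\ell)$ lines are not clean. Each line affects the safety of at most two vertices, and each vertex lies on at most five edges. Color the safe vertices by lemma 2 and the others arbitrarily. This leaves $O(c_2m+\ell)$ monochromatic edges. For small enough $c_2$ we conclude that $\ell=\Omega(|\mathcal E|)$. Finally, $D(M,M')\ge\ell\eta^2\zeta^2/2$. □

Let $Z=\Theta(|\mathcal E|)$ be the mass of $M$, and put $Q=M/Z$. For an $m'$-state pair model $Q'$, the restriction of $ZQ'$ to the entries of $M$ is a sum of $m'$ terms, one for each state of the left leaf. Lemma 3 gives $D(Q,Q')=\Omega(\lambda^2)$. This proves theorem 2 for a single matrix.

### 5.4 Extension to Seven States

Let $M_0$ be the matrix of section 5.2 for the graph with one vertex $0$ and one edge $*=\{0\}$. It has seven states, and lemma 1 decomposes it in three ways, one for each color $\chi$. Abbreviate the state $(*,k)^-$ to $k$, so that $r_k=f_k+f_*$ and $r_0=f_0+\zeta f_\chi$. The vector

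$$y=f_0+\zeta(f_1+f_2+f_3+2f_*)=r_0+\zeta\sum_{k\ne\chi}r_k$$

does not depend on $\chi$. Define

$$M_1=\sum_{k=1}^3\big(y\otimes r_k+r_k\otimes y-\zeta\,r_k\otimes r_k\big).$$

This matrix is symmetric and nonnegative. It has $M_1(f_0,f_k)=1$, $M_1(f_k,f_k)=\zeta$ and $M_1(f_0,f_0)=0$.

Given a 5-regular graph, create pre-terminals $b_v,b'_v$ for each vertex. The table has a block $M_0$ on each pair $(b_v,b'_v)$. It has a block $M_1$ on $(b_u,b_v)$ for each edge $\{u,v\}$, oriented arbitrarily. Its total mass is $\Theta(|\mathcal E|)$, and $Q$ is its normalization.

**The Yes case.** Given a proper coloring $\chi$, let $b_v$ and $b'_v$ emit the normalized vectors of lemma 1 for the color $\chi(v)$. For each edge and each $k$, some endpoint, say $u$, does not have color $k$. The $k$th summand of $M_1$ is

$$(y-\zeta r_k)\otimes r_k+r_k\otimes y.$$

Here $y-\zeta r_k$ is a nonnegative combination of the emissions of $b_u$, while $y$ and $r_k$ are such combinations for both endpoints. So $Q$ is a seven-state pair model.

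Each pre-terminal lies in at most six blocks of mass $O(1)$, so each state has weight $\Theta(1)$. The words $g_h$ and the labels $b'_v$ occur only in the blocks $M_0$. Eq. 3 again gives inside and outside pivots with leak $O(\zeta)$ and probability $\Omega(1)$, and gives $\sigma=1/4$.

**The No case.** Take $c_1<1/7$, and consider any seven-state pair model, scaled to the mass of the table. Call a block accurate if it contributes at most $\eta^2\zeta^2$ to $D$.

The model's block for $(b_v,b'_v)$ has seven terms, one for each emission distribution of $b_v$. If the block is accurate, each of the seven states is assigned exactly one term. All lines are then clean, and lemma 2 supplies a color $\chi(v)$. Index the emissions $q_h$ of $b_v$ by the states assigned to their terms. Eq. 4 and lemma 2 give

$$q_h(f_{h'})=O(\zeta)\,q_h(f_h)\ \ (h'\ne h),\qquad q_0(f_{\chi(v)})\ge(1-O(\eta))\,\zeta\,q_0(f_0).\tag{7}$$

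Suppose that the blocks of $u$, $v$ and $\{u,v\}$ are accurate, and that $\chi(u)=\chi(v)=k$. Write the model's edge block as $M_1'=\sum_{h,h'}\omega_{hh'}\,q_h\otimes q'_{h'}$.

By Eq. 7, the summands with $h\ne0$ contribute at most $O(\zeta)\sum_hM_1'(f_h,f_k)=O(\zeta)$ at $(f_0,f_k)$. Those with $h=0$ therefore contribute $1-O(\eta)$ there, and so at least $(1-O(\eta))\zeta$ at $(f_k,f_k)$. By symmetry, the summands with $h'=0$ also contribute at least $(1-O(\eta))\zeta$ at $(f_k,f_k)$. The one summand counted twice contributes $O(\zeta^2)M_1'(f_0,f_0)=O(\zeta^4)$. Hence $M'_1(f_k,f_k)\ge(2-O(\eta))\zeta$, contradicting accuracy.

Color the remaining vertices arbitrarily. Every monochromatic edge can now be charged to an inaccurate block, and each block is charged at most five times. So $D\ge\epsilon_0\eta^2\zeta^2|\mathcal E|/5$. Normalizing completes the proof of theorem 2. □

## 6 A Matching Learning Algorithm

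### 6.1 The Algorithm

We take $0<\lambda\le10^{-3}$; for larger $\lambda$ the bounds below hold trivially. Put $\delta=106\lambda$.

**Assumption 2 (Accurate Statistics).** *The learner is given $m$, $\lambda$, and a value $\sigma$ satisfying Eq. 2. For each $a$ it is given a set $\mathcal G_a$ of outside features of positive probability, which contains a pivot for every state. It has estimates $\hat v_g,\hat u_g$ for $g\in\mathcal G_a$, and $\hat u_0$, each with $\ell_1$ error at most $\xi=\sigma^2\lambda^2$.*

The learner is not told which features are pivots. Figure 1 gives the algorithm.

---

**Step 1 (select pivots).** For each $a$, let $\hat V$ have rows $\hat v_g$, and define the norm

$$\|x\|_*=\min_z\big(\|z\|+\|x-z\hat V\|/\sigma\big).$$

Say that $g'$ is *far* from $g$ if $\|\hat v_g-\hat v_{g'}\|_*>50\lambda$. Call $g$ a *loner* if $\hat v_g$ is at $\|\cdot\|_*$-distance more than $6\lambda$ from the convex hull of the $\hat v_{g'}$ far from it. Select a maximal set of loners with pairwise distances above $1/2$.

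**Step 2 (estimate signed parameters).** Let $\hat W$ be block diagonal, with the selected $\hat v_g$ as rows. Let $\hat U$ have the corresponding rows $\hat u_g$. Choose $\tilde T$ to minimize the norm of each row of $\tilde T\hat W^\sharp-\hat U$. Choose $\tilde\pi$ to minimize $\|\tilde\pi\hat W-\hat u_0\|$.

**Step 3 (correct the basis).** Define

$$L(X)=\tilde T-X\tilde T+\tilde T\big((X\otimes I+I\otimes X)\oplus0\big).$$

Minimize

$$\max\{\|\hat T-L(X)\|,\ \|\hat\pi-\tilde\pi(I+X)\|\}$$

over L-PCFGs $(\hat\pi,\hat T)$ and block-diagonal matrices $X$ with zero row sums and $\|X\|\le\delta$. Return $(\hat\pi,\hat T)$.

*Figure 1: The learning algorithm. Every minimization is a linear program of polynomial size.*

---

**Theorem 3.** *Under assumptions 1 and 2, the algorithm in figure 1 runs in polynomial time and returns an $m$-state L-PCFG with $\mathrm{TV}(p,\hat p)=O(N\lambda^2)$. After the states of each non-terminal are suitably permuted, $\|\hat T-T\|$ and $\|\hat\pi-\pi\|$ are $O(\lambda)$.*

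The proof uses two lemmas, which are proved in section 6.2.

**Lemma 4.** *For each $a$, Step 1 selects exactly $m$ features. Suitably ordered, their vectors $\gamma_g$ form a matrix $B^a$ with $\|B^a-I\|\le\delta$.*

**Lemma 5.** *Suppose a signed grammar $(\pi',T')$ has skeletal weights $p$, and an L-PCFG satisfies $\|\hat\pi-\pi'\|\le\epsilon$ and $\|\hat T-T'\|\le\epsilon$ for some $\epsilon>0$. Then $\mathrm{TV}(p,\hat p)\le16\epsilon N$.*

*Proof of theorem 3:* Relabel the true states according to lemma 4. Put $B=\bigoplus_aB^a$ and

$$W=BR,\qquad T_0=BT(B^\sharp)^{-1},\qquad\pi_0=\pi B^{-1}.$$

The exact selected rows $u_g$ form the matrix $BTR^\sharp=T_0W^\sharp$, and $u_0=\pi_0W$.

For every $y$ we have $\|y\hat W\|\ge(\sigma(1-\delta)-\xi)\|y\|\ge\sigma\|y\|/2$. Applying this to one tensor factor at a time gives $\|y\hat W^\sharp\|\ge\sigma^2\|y\|/4$. Also $\|T_0\|\le2$ and $\|\hat W^\sharp-W^\sharp\|\le3\xi$, so $\|T_0\hat W^\sharp-\hat U\|\le7\xi$. Since $\tilde T$ fits at least as well,

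$$\|\tilde T-T_0\|\le14\xi\cdot4/\sigma^2=56\lambda^2.$$

The same argument gives $\|\tilde\pi-\pi_0\|\le56\lambda^2$.

For any $X$ allowed in Step 3, define

$$T_X=(I+X)^{-1}T_0(I+X)^\sharp,\qquad\pi_X=\pi_0(I+X).$$

This is Eq. 1 with $A=(I+X)^{-1}B$, so it is a signed grammar with skeletal weights exactly $p$. The second-order remainders of $(I+X)^{-1}$ and $(I+X)^\sharp$ are $X^2(I+X)^{-1}$ and $(X\otimes X)\oplus0$. Both have norm $O(\lambda^2)$. Hence, uniformly in $X$,

$$\|T_X-L(X)\|=O(\lambda^2),\qquad\|\pi_X-\tilde\pi(I+X)\|=O(\lambda^2).\tag{8}$$

The choice $X=B-I$ is allowed, and it gives $(\pi_X,T_X)=(\pi,T)$. By Eq. 8, the optimum in Step 3 is therefore $O(\lambda^2)$. Applying Eq. 8 again at the optimal $X$ shows that the output is within $O(\lambda^2)$ of $(\pi_X,T_X)$. Lemma 5 now bounds the error. The bounds on the parameters follow from $\|A-I\|=O(\lambda)$. □

**Remark: exact statistics and finite samples.** With exact statistics, $\sigma$ need not be supplied. Choose $m$ independent rows $v_g$ and a right inverse $H$ of the matrix they form. Any $y$ is a combination of the corresponding $\gamma_g$ with coefficient vector $yR^aH$. Thus $\|y\|\le\|yR^a\|\|H\|$, and the minimum over $a$ of $1/\|H\|$ is a valid $\sigma$.

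With samples, suppose that $\mathbf E|t|^2\le K$ and that each outside pivot has expected count at least a known $\mu$. Let $\mathcal G_a$ contain the features with empirical count at least $\mu/2$ per tree. Each statistic is a ratio of expected counts, and each count has variance at most $K$. By Chebyshev's inequality and a union bound, assumption 2 holds with probability $0.99$ once the sample size is polynomial in $K$, $1/\mu$, $1/\sigma$, $1/\lambda$ and the numbers of labels, words and features.

### 6.2 Proofs of the Lemmas

*Proof of lemma 4:* Fix $a$. Let $\Gamma$ have rows $\gamma_g$, and let $A$ consist of the rows of true pivots $g_1,\dots,g_m$. Then $\|A-I\|\le2\lambda$. Note that $\xi/\sigma\le\lambda$. For all $y$ and $z$,

$$\|y\|\le\|z\Gamma\|+\|(y-z\Gamma)R^a\|/\sigma\le(1+\lambda)\|z\|+\|yR^a-z\hat V\|/\sigma .$$

So $\|yR^a\|_*\ge\|y\|/2$. Placing the coefficients $z=yA^{-1}$ on the true pivots gives $\|yR^a\|_*\le\frac{1+\lambda}{1-2\lambda}\|y\|\le2\|y\|$. Since $\|x\|_*\le\|x\|/\sigma$, any probability vectors $z,z'$ satisfy

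$$\tfrac12\|(z-z')\Gamma\|-2\lambda\le\|(z-z')\hat V\|_*\le2\|(z-z')\Gamma\|+2\lambda.\tag{9}$$

Let $\mathbf e_h$ be the $h$th vertex of the simplex.

*Every loner is near a vertex.* The vector $\gamma_gA$ is a convex combination of the $\gamma_{g_h}$, and is within $2\lambda$ of $\gamma_g$. By Eq. 9, $\hat v_g$ is within $6\lambda$ of the convex hull of the $\hat v_{g_h}$. So a loner $g$ cannot be far from all true pivots. For some $h$, Eq. 9 then gives $\|\gamma_g-\gamma_{g_h}\|\le104\lambda$, and hence $\|\gamma_g-\mathbf e_h\|\le106\lambda$.

*Every true pivot is a loner.* If $g$ is far from $g_h$, then $\|\gamma_g-\gamma_{g_h}\|>24\lambda$, so $\|\gamma_g-\mathbf e_h\|>22\lambda$. On the simplex, $\|\gamma-\mathbf e_h\|=2(1-\gamma(h))$ is affine. Every convex combination of such $\gamma_g$ is therefore more than $22\lambda$ from $\mathbf e_h$, and more than $20\lambda$ from $\gamma_{g_h}$. By Eq. 9 the corresponding $\|\cdot\|_*$-distance exceeds $8\lambda$.

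Loners near the same vertex are at distance at most $426\lambda<1/2$. Loners near different vertices are at distance at least $1-108\lambda>1/2$. So exactly one is selected per vertex. □

*Proof of lemma 5:* Run leftmost derivations, with states, under both grammars, and hold finished derivations fixed. Let $\hat\mu_k$ and $\mu'_k$ be the measures on partial derivations after $k$ rules. Both have total mass one, although $\mu_k'$ may be signed. Put $d_k=\|\hat\mu_k-\mu'_k\|$, so that $d_0\le\epsilon$.

Let $U$ be the set of unfinished derivations. The finished ones have $\mu'_k$-mass $p(|t|\le k)$, so $\mu'_k(U)=p(|t|>k)$. Because $\hat\mu_k$ is nonnegative,

$$\|\mu'_k|_U\|\le\hat\mu_k(U)+d_k\le p(|t|>k)+2d_k.$$

A step of the L-PCFG does not increase the $\ell_1$ norm. The steps of the two grammars differ by at most $\epsilon$ from any derivation in $U$, and agree elsewhere. Hence

$$d_{k+1}\le(1+2\epsilon)d_k+\epsilon\,p(|t|>k).$$

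Take $k=\lfloor1/\epsilon\rfloor$. Since $\sum_{j\ge0}p(|t|>j)=N\ge1$, we get $d_k\le\exp(2)(\epsilon+\epsilon N)\le15\epsilon N$. Trees of size at most $k$ contribute at most $d_k$ to the error. Larger trees have probability at most $N/(k+1)\le\epsilon N$. □

## 7 Consequences for Matrix Decomposition

The same rate holds for a single co-occurrence matrix $Q_{f,g}=\sum_{h=1}^mp(h)p(f\mid h)p(g\mid h)$. This covers the matrix decomposition problem of Cohen and Collins, and the bigram table of the language model of Saul and Pereira (1997).

**Corollary 2.** *Suppose $Q$ is given exactly and has pivots with leak $\lambda\in(0,1/2)$ on both sides. A nonnegative $m$-state decomposition with total variation error $O(\lambda^2)$ can be found in polynomial time. For some absolute $c_3>0$ and every fixed rational $\lambda$ in this range, achieving error $c_3\lambda^2$ is NP-hard, even with $(1+c_3)m$ states.*

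*Proof:* The lower bound follows from theorem 2 and $\mathrm{TV}\ge D/2$.

For the upper bound, we may assume $\lambda\le10^{-3}$. Let $V=\Gamma R$ have rows $p(\cdot\mid g)$. Step 1 selects rows $W=BR$, and solving $\Gamma_0W=V$ gives $\Gamma_0=\Gamma B^{-1}$. Minimize

$$\max\{\|\hat\Gamma-\Gamma_0(I+X)\|,\ \|\hat R-(I-X)W\|\}$$

over row-stochastic $\hat\Gamma,\hat R$ and $\|X\|\le\delta$. At $X=B-I$ we have $\Gamma_0(I+X)=\Gamma$ and $(I-X)W=(I-X^2)R$, so the optimum is at most $\delta^2$. At the optimum, $\hat\Gamma\hat R$ is therefore within $O(\delta^2)$ of $\Gamma_0(I-X^2)W$, which is within $O(\delta^2)$ of $V$. Weighting the rows by $p(g)$ gives the result. □

Two examples explain why linear rates appear elsewhere.

**Using pivots as states costs $\Omega(\lambda)$.** Take $R=I_3$ and four equally likely rows

$$(1-\lambda,\lambda,0),\quad(1-\lambda,0,\lambda),\quad(0,1,0),\quad(0,0,1).$$

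Each is at distance at least $\lambda$ from the convex hull of the other three. For the first row, the function $\lambda x_1-(1-\lambda)x_3$ certifies this, and the second row is symmetric. For the last two, the second and third coordinates do. So any method that uses three data rows as its emission distributions has error $\Omega(\lambda)$.

**Parameters are identifiable only to within $\Omega(\lambda)$.** The identity

$$f_1\otimes(g_1+\lambda g_2)+f_2\otimes g_2=f_1\otimes g_1+(f_2+\lambda f_1)\otimes g_2$$

gives two pair models with the same distribution and with leak at most $\lambda$. Their emissions differ by $2\lambda/(1+\lambda)$. The rules in section 4.2 turn them into two L-PCFGs with the same skeletal distribution. So the parameter bound in theorem 3 is optimal even without limits on computation.

## 8 Conclusion

Pivots need not be exact, and the cost of a leak can be stated up to constants. Unless NP = RP, the optimal worst-case error for polynomial-time learning with accurate statistics and the true number of states is $\Theta(\min\{1,N\lambda^2\})$. The lower bound allows only a small fraction of extra states, and does not apply to signed grammars. Whether a large constant factor of extra states can improve the exponent remains open.
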